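# Dynamic Classification through an Unknown Drifting Filter: A Sharp Horizon for Gaussian Class-Switching Signals

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Every recording may pass through its own unknown, slowly drifting multichannel filter.
- The class then cannot be recovered from a stretch without switches, but it can be read from the switches.
- For regular Gaussian classes with distinguishable, well separated switches, we find the exact exponential order of the distance over which this is possible.
- Within that distance, the number of errors per switch has the same order as when the filter is known.

## Abstract

Dynamic classification assigns a class to every time point of a multivariate signal. It usually relies on each class having the same spectrum in all recordings and at all times. We allow each recording to pass through its own unknown invertible filter, smooth in frequency, which may move the log-spectrum by up to $\eta$ per sample. The classes are Gaussian linear processes with smooth, nondegenerate spectra separated by order $\Delta$. Switches must be at least $w=\Delta/\eta$ apart, and different types of switch must have different generalised eigenvalue signatures. We show that the problem has a horizon $w\exp(D/\eta)$, where $D$ is an explicit discrepancy between the class spectra. Our classifier uses $\eta$, $\Delta$, bounds on regularity, and one labelled switch per pair of classes, which may come from other subjects. Among the points inside the horizon of a switch it makes $O_P(\Delta^{-2})$ errors, an order that cannot be improved even when the filter is known. Outside the horizon no classifier beats a coin toss in the worst case, provided the smoothness bound on the filters is large enough. The exponents in these two statements match as $D/\eta\to\infty$, for both fixed and shrinking separations.

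**Keywords:** Dynamic classification; Local stationarity; Multivariate signals; Subject effects; Minimax theory.

## 1 Introduction

This paper concerns the supervised classification of a multivariate signal whose class changes over time. Most work on classifying time series gives one label to a whole recording [4, 7, 10, 11]. Park, Eckley and Ombao [15] instead classify each time point, using the coherence of the Multivariate Locally Stationary Wavelet (mvLSW) model [14]. They establish consistency at a given time point, and an online version appears in [18].

Two assumptions underlie that approach. A class must look the same in the test signal as in the training signals, and switching must be the only source of nonstationarity. Accordingly, the accelerometer experiment in [15] has one participant and a sensor with fixed orientation. The extension to several subjects is left open there. A new subject, a different placement or a slipping sensor will mix and filter the channels in an unknown way that changes over time, and coherence is not invariant to such effects.

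We model these effects by an unknown, invertible, slowly drifting filter. Such a filter can turn the spectrum of any class into that of any other, so a stretch of one class says nothing about its label. Just before and just after a switch, however, the filter is almost the same. It therefore cancels from the generalised eigenvalues of the two spectra, and these can identify both classes. The label must then be carried away from the switch. Over a long enough stretch, drift and noise together will imitate a switch, and the label is lost.

We determine how long that takes, for Gaussian signals satisfying the regularity and separation conditions of Section 2. Let $f_c$ be the spectral matrix of class $c$, and let $\lambda^{ab}_p(\omega)$ be the logarithms of the eigenvalues of $f_a(\omega)^{-1}f_b(\omega)$. Define

$$
\vartheta(x)=|x|\log\frac{\sinh(x/2)}{x/2},\qquad
D_{ab}=\frac1{4\pi}\int_0^\pi\sum_p\vartheta\big(\lambda_p^{ab}(\omega)\big)\,d\omega,\qquad
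D=\min_{a\ne b}D_{ab}. \tag{1}
$$

Suppose that the classes differ by order $\Delta$ and that the log-spectrum drifts by at most $\eta$ per sample. Put $w=\Delta/\eta$, fix $\delta>0$ and let $D/\eta\to\infty$. Up to distance $we^{(1-\delta)D/\eta}$ from a switch, an unlabelled subject can be classified with the same order of error as if the filter were known (Theorem 1). If the switch may be as far away as $we^{(1+\delta)D/\eta}$, and the set of filters is rich enough, the worst-case error probability is at least $1/2-o(1)$ (Theorem 2).

Two lines of earlier work are closest to ours. In brain–computer interfacing, subjects are aligned by re-centring their covariance matrices [20], sometimes followed by a rotation fitted to labels from the new subject [17]. The effect of changing class proportions on re-centring is studied in [12]. The idea that nonstationarity reveals what an unknown filter hides is familiar from blind source separation [16].

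The second line separates abrupt from smooth change. The minimax order of the smallest detectable break has been obtained for volatility [1] and for the evolutionary spectrum of a scalar series [2], and jumps in a trend are treated in [19]. A result of that kind determines only the order of the logarithm of a horizon, and does not identify the classes on either side of a break. To our knowledge, neither the discrepancy (1) nor a sharp limit for classification through an unknown drifting filter has appeared before. Our detector borrows Hoeffding's principle of accepting exactly those data that are typical of a hypothesis [8]. Our lower bound ends with the truncated likelihood ratio argument used in nonparametric testing, as in [6].

Section 2 sets out the model. Section 3 describes the classifier and states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

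## 2 The Class-Switching Model with a Subject Filter

A *filter* is a family $\alpha_t(\omega)=\sum_{r\in\mathbb Z}\alpha_{t,r}e^{-\mathrm ir\omega}$, $t\in\mathbb Z$, with real matrix coefficients. It acts by $(\mathrm{Op}(\alpha)y)_t=\sum_r\alpha_{t,r}y_{t-r}$. We write

$$
|\alpha_t|=\max_{0\le j\le3}\sup_\omega\|\partial_\omega^j\alpha_t(\omega)\|,\qquad |\alpha|=\sup_t|\alpha_t|,\qquad \nabla\alpha_t=\alpha_{t+1}-\alpha_t .
$$

Products and inverses of filters are taken pointwise in $(t,\omega)$.

Let $C(t)\in\{1,\dots,N_c\}$ be a deterministic class function, with $N_c\ge2$. A *switch* is a time $\tau$ with $C(\tau)\ne C(\tau-1)$. A *segment* is a maximal interval on which $C$ is constant. Each class has a time-invariant filter $v_c$ with $P$ rows, and spectral matrix $f_c=v_cv_c^*$. With independent standard Gaussian vectors $\mathbf z_k$, the observed signal is

$$
\mathbf X=\mathrm{Op}(H)\mathbf Y,\qquad \mathbf Y_t=\sum_k v_{C(k),\,t-k}\,\mathbf z_k . \tag{2}
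$$

Here $H$ is the unknown $P\times P$ *subject filter*. The process $\mathbf Y$ switches in the same way as in [15]; see Section 4.1. The local spectrum of $\mathbf X$ is $F_t=H_tf_{C(t)}H_t^*$.

For positive definite $F,G$, let $\lambda(F,G)$ be the vector of logarithms of the eigenvalues of $F^{-1}G$, in decreasing order. Thompson's metric $d(F,G)=\|\lambda(F,G)\|_\infty$ is the least $x$ with $e^{-x}F\le G\le e^xF$. The min–max principle gives

$$
\|\lambda(F,G)-\lambda(F',G')\|_\infty\le d(F,F')+d(G,G'). \tag{3}
$$

We call $\lambda^{ab}=\lambda(f_a,f_b)$ the *signature* of a switch from $a$ to $b$. It is unchanged when the same invertible filter is applied to both spectra. Norms of signatures are suprema over entries and frequencies.

**Assumption 1.** There are $B\ge1$ and $\Delta\in(0,B]$ such that:

(a) $|v_c|\le B$ for all $c$, and $\mathrm{Cov}(\mathbf Y)\ge B^{-1}I$ as an operator on $\ell^2$, for every class function;

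(b) $|f_a-f_b|\le B\Delta$ and $\|\lambda^{ab}\|\le\Delta$ for all $a\neq b$;

(c) $\|\lambda^{ab}-\lambda^{a'b'}\|\ge\Delta/B$ for any two different ordered pairs of distinct classes.

For fixed classes satisfying (a), the only further requirement is that the signatures differ. This holds, for instance, if the numbers $\int\log(\det f_b/\det f_a)$, $a\ne b$, are all different.

**Definition 1.** Let $\eta>0$, $B'\ge1$ and $w=\Delta/\eta$. The pair $(C,H)$ is *admissible* if:

(i) $|H|\le B'$, $|H^{-1}|\le B'$ and $|\nabla H|\le B'\eta$;

(ii) $d(F_t(\omega),F_{t+1}(\omega))\le\eta$ for all $\omega$, whenever $C(t)=C(t+1)$;

(iii) any two switches are at least $w$ apart.

Condition (ii) says that, within a segment, the power of any combination of channels at any frequency changes by at most a factor $e^\eta$ per sample. No probability model is placed on $C$ or $H$. A pair that is admissible for $\eta$ is admissible for every larger value.

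Our asymptotic parameter is

$$
n=D/\eta .
$$

The classes, $\Delta$ and $\eta$ may vary with $n$, while $P,N_c,B,B'$ stay fixed. Since $\vartheta(x)\sim|x|^3/24$ near zero, $D$ has order $\Delta^3$.

## 3 Dynamic Classification

The method learns the signatures from training data, looks for switches in the test signal, and then names and locates them. All three steps use local spectral estimates from a filter bank.

Fix $\delta\in(0,1/2)$ and a small $\varepsilon>0$. Put

$$
m=\lceil1/\varepsilon\rceil,\qquad h=m\lfloor\varepsilon w/m\rfloor,\qquad\gamma=\eta h,\qquad R=\lceil\Delta/(2\gamma)\rceil .
$$

Let $\phi$ be a Meyer scaling function [3]: a real Schwartz function with orthonormal integer translates, whose Fourier transform is supported in $[-(1+\varepsilon)\pi,(1+\varepsilon)\pi]$. For $1\le q\le Q=\lfloor m/(2+2\varepsilon)\rfloor$ and $k\in\mathbb Z$, set

$$
\omega_q=\frac{(2q-1)(1+\varepsilon)\pi}{m},\qquad
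\phi_{q,k}(t)=m^{-1/2}\phi(t/m-k)e^{\mathrm i\omega_qt},\qquad
\mathbf Z_{q,k}=\sum_{|t-mk|\le h/2}\overline{\phi_{q,k}(t)}\,\mathbf X_t .
$$

*Block* $l$ is the interval $[lh,(l+1)h)$, and its spectral estimate is

$$
\widehat F_l(q)=\frac mh\sum_{k:\ lh\le mk<(l+1)h}\mathbf Z_{q,k}\mathbf Z_{q,k}^* .
$$

Omitting $q$ denotes the array over all bands. For an array $x=(x_p(q))$, the empirical version of (1) is

$$
\widehat D(x)=\frac1{2m}\sum_{q,p}\vartheta\Big(\big(\min\{|x_p(q)|,\Delta\}-8\gamma\big)_+\Big).
$$

### 3.1 Training Data

For each unordered pair of classes we need one labelled switch between them, in an admissible recording. Each of these recordings may have its own subject filter. If the switch goes from $a$ to $b$ and lies in block $l$, set

$$
\widetilde\lambda^{ab}=\lambda(\widehat F_{l-5},\widehat F_{l+5}),\qquad
\widetilde\lambda^{ba}=\lambda(\widehat F_{l+5},\widehat F_{l-5}).
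$$

The detection threshold is $D_0=(1-\delta/3)\min_{a\ne b}\widehat D(\widetilde\lambda^{ab})$.

### 3.2 Selection of Switches

Block $l$ of the test signal raises an *alarm* if the matrices below are positive definite and

$$
\widehat D\big(\lambda(\widehat F_{l-2},\widehat F_{l+2})\big)\ge D_0, \tag{4}
$$

$$
d\big(\widehat F_{l\pm r}(q),\widehat F_{l\pm2}(q)\big)\le(r-1)\gamma\qquad\text{for all }q\text{ and }2\le r\le R, \tag{5}
$$

with matching signs in (5). Condition (4) asks for a large jump. Condition (5) asks that both flanks move no faster than drift allows. A false alarm therefore requires a sustained fluctuation, and this produces the exponent in (1).

### 3.3 Classification

An alarm at $l$ is *named* by the pair $(\hat a_l,\hat b_l)$ whose template $\widetilde\lambda^{ab}$ is closest in maximum norm to $\lambda(\widehat F_{l-5},\widehat F_{l+5})$.

To *locate* it, let $U_k=(\mathbf Z_{q,k}\mathbf Z_{q,k}^*)_q$ and $\langle F,G\rangle=\sum_q\mathrm{tr}\,F(q)G(q)$. Let $\hat\tau_l$ be the multiple $u$ of $m$ in $[(l-3)h,(l+4)h]$ that minimises

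$$
\sum_{k:\ (l-3)h\le mk<u}\Big\langle\widehat F_{l+5}-\widehat F_{l-5},\;U_k-\tfrac12\big(\widehat F_{l+5}+\widehat F_{l-5}\big)\Big\rangle . \tag{6}
$$

To classify time $t$, take the alarm $l$ nearest to the block containing $t$. Report $\hat a_l$ if $t<\hat\tau_l$, and $\hat b_l$ otherwise. Ties and undefined cases are resolved arbitrarily.

For a switch $\tau$, let $N_\tau(L)$ be the number of misclassified times $t$ with $|t-\tau|\le L$ in the two segments adjoining $\tau$.

**Theorem 1 (Inside the horizon).** *Suppose Assumption 1 holds. For every $B'$ and $\delta\in(0,1/2)$ there are $\varepsilon$, $K$ and $n_0$, depending only on $P,N_c,B,B',\delta$, with the following property. If $n\ge n_0$ and the training and test recordings are admissible, then for every switch $\tau$, every $L\ge w$ and every $x\ge1$,*

$$
\Pr\{N_\tau(L)>x\Delta^{-2}\}\le K\Big\{x^{-2}+e^{-n/K}+\frac Lw\,e^{-(1-\delta)n}\Big\}.
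$$

*In particular, $N_\tau(L)=O_P(\Delta^{-2})$ uniformly if $n\to\infty$ and $L\le we^{(1-2\delta)n}$.*

**Proof:** See Appendix A.2.

**Theorem 2 (Outside the horizon).** *Suppose Assumption 1 holds and $D_{ab}=D$. For every $\delta>0$ there is $B'=B'(P,N_c,B,\delta)$ with the following property. If $n\to\infty$ and $L\ge we^{(1+\delta)n}$, there are two finite families of admissible pairs such that:*

1. *every pair has a single switch $\tau$, from $a$ to $b$, with $L/4\le|\tau|\le L/2$;*
2. *the class on $|t|<L/4$ is $a$ in the first family and $b$ in the second;*
3. *all the pairs have the same $C(t)$ and $H_t$ for $|t|>L$;*
4. *the average laws of $(\mathbf X_t)_{t\in\mathbb Z}$ over the two families are at total variation distance $o(1)$.*

*Hence, for every classifier, the maxima over these pairs of*

$$
\Pr\{\text{time }0\text{ is misclassified}\}\qquad\text{and}\qquad\Pr\{N_\tau(L)\ge L/5\}
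$$

*are both at least $1/2-o(1)$. This holds even if the classifier knows all the $v_c$, and knows $C(t)$ and $H_t$ for $|t|>L$.*

**Proof:** See Appendix A.3.

Thus the error count per switch jumps from order $\Delta^{-2}$ to order $L$ as $\log(L/w)$ passes $D/\eta$. Exact calibration outside the horizon does not prevent this.

The next result explains the need for a switch, the need for Assumption 1(c), and the order $\Delta^{-2}$.

**Proposition 1.** *Suppose Assumption 1(a) holds.*

*(i) For every class $c$, there is a time-invariant subject filter under which $C\equiv c$ gives standard white noise.*

*(ii) Fix the classes. Suppose two different ordered pairs $(a,b)$ and $(a',b')$ have the same signature, with $P$ distinct entries at every frequency. Then there is a time-invariant $H$, with $|H|$ and $|H^{-1}|$ finite, such that the following laws are mutually absolutely continuous: that of an unfiltered signal with one switch at $0$ from $a$ to $b$, and that of a signal filtered by $H$ with one switch at $0$ from $a'$ to $b'$.*

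*(iii) Suppose Assumption 1(b) also holds, and that $H=I$ and the $v_c$ are known. For every classifier there is a single switch near which it makes at least $\Delta^{-2}/2$ errors, with probability bounded below in terms of $P,N_c,B$.*

**Proof:** See Appendix A.4.

For fixed classes, Theorem 1 covers all distances up to $T$ when the drift is at most $(1-\delta)D/\log T$ per sample and the switches are at least $\Delta\log T/\{(1-\delta)D\}$ apart. By comparison, the usual locally stationary asymptotics allow a drift of order $1/T$. The classifier does not use $L$.

> **Input:** the labelled training switches, the test signal, and $\eta,\Delta,\delta,\varepsilon$.
>
> 1. Compute the block spectra $\widehat F_l(q)$ of every recording.
> 2. Form the templates $\widetilde\lambda^{ab}$ and the threshold $D_0$.
> 3. Mark the test blocks that satisfy (4) and (5).
> 4. Name each alarm by its nearest template and locate it by (6).
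> 5. Label each time point from its nearest alarm.
>
> **Output:** a class for every time point.

*Algorithm 1: Dynamic classification through an unknown drifting filter.*

## 4 Examples

### 4.1 Example with mvLSW Classes

Take the Gaussian version of the model in [15],

$$
\mathbf Y_t=\sum_{j,k}\mathbf V_j^{(C(k))}\psi_{j,t-k}\mathbf z_{j,k},
$$

with any compactly supported orthonormal wavelet. Suppose that the wavelet spectral matrices $\mathbf S_j^{(c)}$ are positive definite, and equal $2^{-j}\mathbf S$ for all classes when $j>J$.

The scales above $J$ then have the same law as a single term built from the discrete scaling function at level $J$. Hence (2) holds with trigonometric polynomials $v_c$. White noise has wavelet spectrum $2^{-j}I$, and $\mathbf S_j^{(c)}$ dominates a fixed multiple of this, which gives Assumption 1(a). Both theorems therefore apply whenever the signatures differ. The generating wavelet need not be known.

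If there are two classes and $f_2=e^xf_1$, then $D=P\vartheta(x)/4$. In this case the exponent of the horizon is proportional to the number of channels.

### 4.2 Example with Equal Signatures

The two classes in Section 4.2 of [15] are exchanged by reversing the sign of the first channel. Thus $\lambda^{12}=\lambda^{21}$, and no method can tell the classes apart once the sensor orientation is unknown.

### 4.3 Example with Uninformative Wavelet Coherence

Let the two classes be bivariate white noise with unit variances and correlations $0$ and $\varrho\in(0,1)$. Then $\lambda^{12}=(\log(1+\varrho),\log(1-\varrho))\ne\lambda^{21}$, so Theorem 1 applies.

Now let $H$ delay the second channel by more than the length of the longest analysing wavelet. Every wavelet coefficient vector is then standard Gaussian, whatever the class. This is why our filter bank is refined according to the bound $B'$.

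## 5 Discussion and Future Work

Under Assumption 1 and Definition 1, the switches in a signal replace calibration, and (1) gives the exponential order of the distance over which they do so. Park, Eckley and Ombao [15] caution against segmenting before classifying. In our model, with a fixed number of channels, a suitable segmentation followed by naming attains the optimal horizon.

The results have limits. They are asymptotic, they assume Gaussian signals, and we have not examined the choice of $\varepsilon$ on data. The classifier returns labels and not probabilities. Theorem 2 is a worst-case statement whose bound $B'$ depends on $\delta$, so a smaller family of filters may have a longer horizon. Switches closer together than $w$, and a growing number of channels, remain open.

## References

[1] Bibinger, M., Jirak, M., and Vetter, M. Nonparametric change-point analysis of volatility. *Annals of Statistics 45* (2017), 1542–1578.

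[2] Casini, A., and Perron, P. Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.

[3] Daubechies, I. *Ten Lectures on Wavelets*. SIAM, 1992.

[4] Ding, X., Qian, C., and Wang, J. Structural approximations for multivariate locally stationary time series with applications to seizure detection in multichannel EEG. arXiv:2612.02763.

[5] Bogachev, V. I. *Gaussian Measures*. American Mathematical Society, 1998.

[6] Dümbgen, L., and Spokoiny, V. G. Multiscale testing of qualitative hypotheses. *Annals of Statistics 29* (2001), 124–152.

[7] Fryzlewicz, P., and Ombao, H. Consistent classification of nonstationary time series using stochastic wavelet representations. *Journal of the American Statistical Association 104* (2009), 299–312.

[8] Hoeffding, W. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics 36* (1965), 369–401.

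[9] Horn, R. A., and Johnson, C. R. *Matrix Analysis* (1985) and *Topics in Matrix Analysis* (1991). Cambridge University Press.

[10] Huang, H.-Y., Ombao, H., and Stoffer, D. S. Discrimination and classification of nonstationary time series using the SLEX model. *Journal of the American Statistical Association 99* (2004), 763–774.

[11] Kakizawa, Y., Shumway, R. H., and Taniguchi, M. Discrimination and clustering for multivariate time series. *Journal of the American Statistical Association 93* (1998), 328–340.

[12] Li, S., Kawanabe, M., and Kobler, R. J. SPDIM: Source-free unsupervised conditional and label shift adaptation in EEG. arXiv:2411.07249.

[13] Móricz, F. Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 35* (1976), 299–314.

[14] Park, T., Eckley, I. A., and Ombao, H. C. Estimating time-evolving partial coherence between signals via multivariate locally stationary wavelet processes. *IEEE Transactions on Signal Processing 62* (2014), 5240–5250.

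[15] Park, T., Eckley, I. A., and Ombao, H. C. Dynamic classification using multivariate locally stationary wavelet processes. *Signal Processing* (2018), doi:10.1016/j.sigpro.2018.01.005.

[16] Parra, L., and Spence, C. Convolutive blind separation of non-stationary sources. *IEEE Transactions on Speech and Audio Processing 8* (2000), 320–327.

[17] Rodrigues, P. L. C., Jutten, C., and Congedo, M. Riemannian Procrustes analysis: transfer learning for brain–computer interfaces. *IEEE Transactions on Biomedical Engineering 66* (2019), 2390–2401.

[18] Wilson, R. E., Eckley, I. A., Nunes, M. A., and Park, T. Dynamic detection of anomalous regions within distributed acoustic sensing data streams using locally stationary wavelet time series. *Data Mining and Knowledge Discovery 33* (2019), 748–772.

[19] Wu, W., and Zhou, Z. Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.

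[20] Zanini, P., Congedo, M., Jutten, C., Said, S., and Berthoumieu, Y. Transfer learning: a Riemannian geometry framework with applications to brain–computer interfaces. *IEEE Transactions on Biomedical Engineering 65* (2018), 1107–1116.

## Appendix

### A.1 Preliminaries

The letter $K$ denotes constants that depend only on $P,N_c,B$ and, in Appendix A.2, on $B'$. Constants $K_\varepsilon$ may also depend on $\varepsilon$. We first take $\varepsilon$ small and then $n$ large.

We often use the bound $\|\alpha_{t,r}\|\le K|\alpha_t|(1+|r|)^{-3}$. We also use Schur's test: the norm of an operator is at most the largest sum of the norms of its entries along a row or a column.

Assumption 1(a) gives $B^{-1}I\le f_c\le B^2I$. The signature consists of the log-eigenvalues of $I+f_a^{-1/2}(f_b-f_a)f_a^{-1/2}$, so it is even and $K\Delta$-Lipschitz in $\omega$. Assumption 1(c), applied to $(a,b)$ and $(b,a)$, gives $\|\lambda^{ab}\|\ge\Delta/(2B)$. Hence $\|\lambda^{ab}(\omega)\|_\infty\ge\Delta/(4B)$ on a subinterval of $[0,\pi]$ of length $1/K$. It follows that

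$$
D_{ab}\asymp\Delta^3,\qquad n\asymp w\Delta^2,\qquad w\ge n/K,\qquad\eta\le K/n. \tag{7}
$$

Put $\iota(y)=y-\log(1+y)$ and $\kappa(x)=\iota(e^x-1)=e^x-1-x$. Among intervals of length $|x|$, the integral of $\kappa$ is least when $\kappa$ takes equal values at the two endpoints. These endpoints are $\xi(x)=\log\{x/(1-e^{-x})\}$ and $\xi(x)-x$. The integral is then $|x|(x/2-\xi(x))$, which gives

$$
\vartheta(x)=\min_{|\mathcal J|=|x|}\int_{\mathcal J}\kappa , \tag{8}
$$

the minimum being over intervals. In particular $\vartheta$ increases with $|x|$, and $|\vartheta'|\le K\Delta^2$ on $[-\Delta,\Delta]$. Also $\xi(0)=0$ and $0<\xi'<1$.

The first lemma reduces a problem about noncommuting matrices to a scalar one.

**Lemma 1.** *For positive definite $F_-,F_+,G$ and convex $\Phi$,*

$$
\sum_p\big\{\Phi(\lambda_p(G,F_+))+\Phi(\lambda_p(G,F_-))\big\}\ge\sum_p\inf_x\big\{\Phi(x)+\Phi(x-\lambda_p(F_-,F_+))\big\}.
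$$

*Proof.* After a common congruence, $F_-=I$ and $F_+=\mathrm{diag}(e^{\lambda_p})$, where $\lambda=\lambda(F_-,F_+)$. Write $G^{-1}=T^*T$ with $T$ triangular and $T_{pp}>0$. Then $\lambda(G,F_\pm)$ is twice the vector of log singular values of $TF_\pm^{1/2}$.

By Weyl's theorem [9], the log singular values of an invertible matrix majorise the log moduli of its eigenvalues. Here the eigenvalues are $T_{pp}e^{\lambda_p/2}$ and $T_{pp}$ respectively. So the left side is at least $\sum_p\{\Phi(x_p)+\Phi(x_p-\lambda_p)\}$, with $x_p=2\log T_{pp}+\lambda_p$. $\square$

### A.2 Proof of Theorem 1

For large $n$ we have $\varepsilon\Delta/2\le\gamma\le\varepsilon\Delta$, $8\le R\le K_\varepsilon$ and $(R+6)h<w$. By (7), we also have $h\gamma^2\ge n/K_\varepsilon$ and $1/h=o(\gamma)$.

#### Expectation of the block spectra

The Fourier transform of $\phi_{q,k}$ is supported within $(1+\varepsilon)\pi/m$ of $\omega_q$. These bands lie in $[0,\pi]$ and do not overlap. Together with Poisson summation, this shows that the $\phi_{q,k}$ and their conjugates form an orthonormal system.

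Let $(Wy)_{q,k}=\sum_t\overline{\phi_{q,k}(t)}y_t$. Then $\|W\|\le1$, and

$$
\|Wy\|^2\le\|y\|^2/2\qquad\text{for real }y. \tag{9}
$$

Define the band average $\bar F_t(q)=(2\pi)^{-1}\int_{-\pi}^{\pi}|\hat\phi_{q,0}|^2F_t\,d\omega$.

**Lemma 2.** *Consider a set of indices $k$ for which the times $mk$ lie in one segment, of class $c$, at distance at least $s\ge0$ from every switch. Write the corresponding coefficients as $\mathsf Z\mathbf z$, and put $\alpha=Hv_c$. There is an operator $\mathsf Z^0$ such that $(\mathsf Z^0\mathbf z)_{q,k}$ has covariance $\bar F_{mk}(q)$ and*

$$
\|\mathsf Z-\mathsf Z^0\|\le K_\varepsilon\Big(\frac1{1+s}+\frac1h\Big),\qquad
\big\|\mathsf Z^0-\mathrm{diag}(\alpha_{mk}(\omega_q))W\big\|\le K\varepsilon .
$$

*Proof.* Let $S$ be the unit delay, and set $(\mathsf Z^0\mathbf z)_{q,k}=\sum_r\alpha_{mk,r}(WS^r\mathbf z)_{q,k}$. This is a coefficient of a stationary process with spectrum $F_{mk}$, so it has the stated covariance.

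We pass from $\mathsf Z$ to $\mathsf Z^0$ in three steps. Each uses Schur's test and $|\phi_{q,k}(t)|\le K_\varepsilon(1+|t-mk|)^{-4}$.

1. Removing the truncation at $h/2$ costs $K_\varepsilon/h$.
2. Replacing $\mathbf Y$ by $\mathrm{Op}(v_c)\mathbf z$ changes only the coefficients of those $\mathbf z_t$ outside the segment. The changes are bounded by $K_\varepsilon(1+|t-mk|)^{-3}$, so the cost is $K_\varepsilon/(1+s)$. We are left with $W\mathrm{Op}(\alpha)$.
3. We have $\|\alpha_{t,r}-\alpha_{mk,r}\|\le K\eta|t-mk|(1+|r|)^{-3}$. Freezing $\alpha$ at $mk$ therefore costs $K_\varepsilon\eta\le K_\varepsilon/h$.

For the second bound, the bands are disjoint and have half-width at most $2\pi/m$. Hence $\|WS^r-\mathrm{diag}(e^{-\mathrm ir\omega_q})W\|\le2\pi|r|/m$. Multiply by $\sup_t\|\alpha_{t,r}\|$ and sum over $r$. $\square$

In particular, if $mk$ is at distance $s$ from the nearest switch, then

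$$
\|\mathbb E\,\mathbf Z_{q,k}\mathbf Z_{q,k}^*-\bar F_{mk}(q)\|\le K_\varepsilon\{(1+s)^{-1}+h^{-1}\}. \tag{10}
$$

Call block $l$ *clear* if $C$ is constant on the blocks $l-1,l,l+1$, and put $G_l=\mathbb E\widehat F_l$. On a clear block the error in (10) is $o(\gamma)$, and $K^{-1}I\le G_l(q)\le KI$. The matrix inequalities in Definition 1(ii) are preserved by averaging. So, for clear blocks in one segment,

$$
d(G_l(q),G_{l'}(q))\le(|l-l'|+\tfrac14)\gamma . \tag{11}
$$

Next, let a switch $\tau$ from $a$ to $b$ lie in block $l_0$, and let $2\le r,r'\le8$. We claim that

$$
\|\lambda(G_{l_0-r}(q),G_{l_0+r'}(q))-\lambda^{ab}(\omega_q)\|_\infty\le K\varepsilon\Delta. \tag{12}
$$

Put $F=H_\tau f_aH_\tau^*$ and $F'=H_\tau(f_b-f_a)H_\tau^*$. By (10) and Definition 1(i), the two matrices in (12) are within $K\gamma$ of the band averages of $F$ and $F+F'$. Averaging over the band changes $F(\omega_q)$ by at most $K\varepsilon$, and $F'(\omega_q)$ by at most $K\varepsilon\Delta$. Since $\|F'\|\le K\Delta$, it changes $F^{-1/2}F'F^{-1/2}$ by at most $K\varepsilon\Delta$. With (3), this proves (12).

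Finally, comparing a Riemann sum with its integral gives

$$
\max_{q,p}|x_p(q)-\lambda_p^{ab}(\omega_q)|\le K\varepsilon\Delta\quad\Longrightarrow\quad\widehat D(x)=(1+O(\varepsilon))D_{ab}. \tag{13}
$$

#### Deviations of the block spectra

For an array $y$ of Hermitian matrices, let $\mathcal I(y)$ be the sum of $\iota$ over all their eigenvalues.

**Lemma 3.** *Take at most $2R$ clear blocks in one segment. Let $y$ be the array of the matrices $G_l(q)^{-1/2}\widehat F_l(q)G_l(q)^{-1/2}-I$. There is $\rho\in(1,1+K\varepsilon]$ such that, for any fixed $u_0$ and all $0<u\le u_0$,*

$$
\Pr\{\mathcal I(y/\rho)\ge u\}\le K_{\varepsilon,u_0}\exp\{-(1-\varepsilon)uh/m\}.
$$

*Proof.* Let $\zeta_{q,k}=G_l(q)^{-1/2}\mathbf Z_{q,k}$ for $mk$ in block $l$. The matrix $G_l(q)$ is within $K\varepsilon$ of $\alpha_{mk}(\omega_q)\alpha_{mk}(\omega_q)^*$. So, by Lemma 2 and (9), the real and imaginary parts of $\zeta$ have joint covariance $\Sigma\le(\rho/2)I$, with $\rho=1+K\varepsilon$.

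Let $A$ be an array of Hermitian matrices with all eigenvalues below $1$. Then $(h/m)\langle A,y/\rho\rangle$ is the centred version of $\rho^{-1}\sum\zeta_{q,k}^*A_l(q)\zeta_{q,k}$. The real symmetric matrix $\mathsf A$ of the form $\sum\zeta^*A\zeta$ has the eigenvalues of $A$, each repeated $2h/m$ times.

By Ostrowski's theorem [9], the ordered eigenvalues of $2\rho^{-1}\Sigma^{1/2}\mathsf A\Sigma^{1/2}$ are those of $\mathsf A$ multiplied by factors in $[0,1]$. The function $\iota$ increases away from zero on both sides. The formula for the moment generating function of a Gaussian quadratic form therefore gives

$$
\log\mathbb E\exp\{(h/m)\langle A,y/\rho\rangle\}\le(h/m)\,\mathcal I(-A). \tag{14}
$$

For $y'$ in the level set $\{\mathcal I=u\}$, put $A(y')=I-(I+y')^{-1}$. Then $\langle A(y'),y'\rangle=u+\mathcal I(-A(y'))$. Both $y'$ and $A(y')$ have norm at most $K_{\varepsilon,u_0}\sqrt u$, and the dimension is at most $K_\varepsilon$. Take a net of the level set whose mesh is a sufficiently small multiple of $\sqrt u$. It supplies at most $K_{\varepsilon,u_0}$ arrays $A$ such that every $y'$ in the level set satisfies

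$$
\langle A,y'\rangle\ge(1-\varepsilon)u+\mathcal I(-A)
$$

for one of them.

The right side is positive. Moreover, any point with $\mathcal I\ge u$ is a point of the level set multiplied by a factor of at least one. Such a point therefore satisfies one of these inequalities too. Now apply (14), Markov's inequality and a union bound. $\square$

#### Behaviour near a switch

Consider a switch from $a$ to $b$ in block $l_0$. The blocks with $2\le|l-l_0|\le R+4$ are clear. Call the switch *good* if $d(\widehat F_l(q),G_l(q))\le\gamma/8$ for all these blocks and all $q$. Lemma 3 with $u=\gamma^2/K$ shows that this fails with probability at most $K_\varepsilon e^{-n/K_\varepsilon}$.

Suppose that all the training switches are good. By (3) and (12), each template is within $K\varepsilon\Delta$ of its signature at the points $\omega_q$. By (13), for small $\varepsilon$,

$$
(1-\delta/2)D\le D_0\le(1-\delta/4)D. \tag{15}
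$$

A good test switch then has three properties.

* **Block $l_0$ raises an alarm.** Condition (4) follows from (12), (13) and (15). Condition (5) follows from (11), because $(r-2+\frac14)\gamma+\gamma/4\le(r-1)\gamma$.
* **No block with $4\le|l-l_0|\le R+2$ raises an alarm.** The blocks $l\pm2$ lie on the same side of the switch. So $d(\widehat F_{l-2}(q),\widehat F_{l+2}(q))<8\gamma$, and the left side of (4) is zero.
* **Every alarm with $|l-l_0|\le3$ is named $(a,b)$.** This follows from (12), since different signatures are at least $\Delta/B-K\varepsilon\Delta$ apart on the grid $(\omega_q)$.

#### False alarms

Let $l$ be more than $R+2$ blocks away from every block containing a switch. Then the blocks $l-R,\dots,l+R$ are clear and lie in one segment. We show that

$$
\Pr\{\text{(15) holds and }l\text{ raises an alarm}\}\le K_\varepsilon e^{-(1-\delta)n}. \tag{16}
$$

Form $y$ from the blocks $l\pm r$, $2\le r\le R$, and suppose that there is an alarm. Fix a band $q$ and omit it from the notation. Put

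$$
x=\lambda(\widehat F_{l-2},\widehat F_{l+2}),\qquad
\mu^\pm=\lambda(G_l,\widehat F_{l\pm2}),\qquad
\nu^{\pm r}=\lambda(G_{l\pm r},\widehat F_{l\pm r}).
$$

By (3), (5) and (11), $\|\nu^{\pm r}-\mu^\pm\|_\infty\le2r\gamma\le2B$. The band contributes

$$
\mathcal I_q=\sum_{\pm,\,r,\,p}\kappa_\rho(\nu_p^{\pm r}),\qquad\kappa_\rho(\nu)=\iota\big((e^\nu-1)/\rho\big),
$$

to $\mathcal I(y/\rho)$. We claim that

$$
\mathcal I_q\ge\frac{1-K\varepsilon}{2\gamma}\sum_p\vartheta\big((\min\{|x_p|,\Delta\}-8\gamma)_+\big). \tag{17}
$$

Choose $M=M(P,B)>0$ such that $\kappa(\pm M)\ge2P\kappa(B)$. On $[-M-4B,M+4B]$ we have $\kappa_\rho\ge(1-K\varepsilon)\kappa$. Also $\kappa_\rho$ increases away from zero.

*Case 1: some $|\mu_p^\pm|$ exceeds $M+2B$.* Then at least $R-1\ge\Delta/(4\gamma)$ of the $\nu$'s exceed $M$ in modulus. Hence $\mathcal I_q\ge(1-K\varepsilon)P\Delta\kappa(B)/(2\gamma)$. By (8), $\vartheta(\Delta)\le\Delta\kappa(B)$, and (17) follows.

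*Case 2: all $|\mu_p^\pm|$ are at most $M+2B$.* Then $\mathcal I_q\ge(1-K\varepsilon)\sum_p\{\Phi(\mu_p^+)+\Phi(\mu_p^-)\}$, where

$$
\Phi(u)=\sum_{r=2}^R\ \min_{|s|\le2r\gamma}\kappa(u+s).
$$

This function is convex and nonnegative, and it vanishes at zero. Since $2R\gamma\ge\Delta$, comparison with an integral gives

$$
\Phi(\pm u)\ge\frac1{2\gamma}\int_0^{(u-4\gamma)_+}\kappa(\pm s)\,ds\qquad\text{for }0\le u\le\Delta .
$$

Take any two numbers at distance $|x_p|$. Without increasing the sum of their $\Phi$-values, we can replace them by $u$ and $-u'$, where $u,u'\ge0$ and $u+u'=\min\{|x_p|,\Delta\}$. The two integrals above then cover an interval of length at least $(u+u'-8\gamma)_+$. So (8) and Lemma 1 give (17).

Sum (17) over $q$, and use (4) and (15). This gives

$$
\mathcal I(y/\rho)\ge(1-K\varepsilon)(1-\delta/2)\,mD/\gamma .
$$

The right side is at most $K_\varepsilon$, and $(h/m)\,mD/\gamma=n$. For small $\varepsilon$, Lemma 3 now gives (16).

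#### Locating a switch

Let a switch $\tau$ lie in block $l_0$, and fix $l$ with $|l-l_0|\le3$. We work on the event that $\tau$ is good. Write $A=\widehat F_{l+5}-\widehat F_{l-5}$, and use the norm defined by $\langle\cdot,\cdot\rangle$.

By (12) and the lower bound on $\lambda^{ab}$ that precedes (7), $\|A\|\ge\sqrt Q\,\Delta/K$. For $\tau\le mk<(l+4)h$, (10) gives

$$
\|\mathbb EU_k-\widehat F_{l+5}\|\le K\varepsilon\sqrt Q\,\Delta+\frac{K_\varepsilon}{1+mk-\tau}\le\frac{\|A\|}4+\frac{K_\varepsilon}{1+mk-\tau}.
$$

The summand of (6) equals $\|A\|^2/2+\langle A,U_k-\widehat F_{l+5}\rangle$. Put $k_0=\lceil\tau/m\rceil$. If $\hat\tau_l=m(k_0+j)$ with $j\ge1$, then the summands with $k_0\le k<k_0+j$ have a nonpositive total. Hence

$$
\Big\|\sum_{k_0\le k<k_0+j}(U_k-\mathbb EU_k)\Big\|\ge j\Delta/K-K_\varepsilon\sqrt j .
$$

The same argument applies to the left of $k_0$.

Each real coordinate of a sum of $j$ consecutive terms $U_k-\mathbb EU_k$ is a centred quadratic form. Its matrix has bounded norm, and it acts on $O(j)$ Gaussian variables with bounded covariance operator. Its fourth moment is therefore at most $K_\varepsilon j^2$. By Móricz's inequality [13], such a bound for all sums of consecutive terms implies the same bound, up to a constant, for the maximum of the first $j$ partial sums.

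Apply Markov's inequality on dyadic ranges of $j$. For $x\ge1$, this gives

$$
\Pr\{\tau\text{ is good and }|\hat\tau_l-\tau|>x\Delta^{-2}\}\le K_\varepsilon x^{-2}. \tag{18}
$$

#### Conclusion

Consider the event on which both of the following hold.

* The training switches, $\tau$, and the at most two switches neighbouring $\tau$ are good.
* No block covered by (16) that lies within $2L/h+4$ blocks of $l_0$ raises an alarm.

Its complement has probability at most $K_\varepsilon\{e^{-n/K_\varepsilon}+(L/w)e^{-(1-\delta)n}\}$.

On this event, take $t$ in a segment adjoining $\tau$, with $|t-\tau|\le L$. Each finite end of that segment raises an alarm. So the alarm nearest to $t$ lies between the end blocks of the segment, and within $2L/h+4$ blocks of $l_0$. It is therefore within three blocks of one end, and it is correctly named.

Thus $t$ is misclassified only if it lies between that end and the corresponding $\hat\tau_l$. It follows that $N_\tau(L)$ is at most four times the largest of at most $21$ location errors. Applying (18) completes the proof. $\square$

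### A.3 Proof of Theorem 2

In this section $\varepsilon$ is a new small number, chosen in terms of $\delta$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $\varepsilon$, but they are uniform in the position of the switch.

#### The least favourable drift

Let $\Lambda=\log(f_a^{-1/2}f_bf_a^{-1/2})$. This is a Hermitian filter with eigenvalues $\lambda^{ab}$, and $|\Lambda|\le K\Delta$. Define the ramp

$$
s_0(t,x)=\mathrm{median}\{0,\ x,\ x-\xi(x)+2\eta t\,\mathrm{sgn}\,x\}.
$$

It moves from $0$ to $x$ at speed $2\eta$, and it is $1$-Lipschitz in $x$. By (8),

$$
\int\kappa\big(x1_{t\ge0}-s_0(t,x)\big)\,dt=\vartheta(x)/(2\eta).
$$

Let $s$ be the convolution of $s_0$, in $x$, with a fixed smooth even probability density rescaled to $[-\varepsilon\Delta,\varepsilon\Delta]$. For $|x|\le\Delta$, the function $s$ is $2\eta$-Lipschitz in $t$. It equals $0$ for $t\le-w$ and $x$ for $t\ge w$, and $|s-s_0|\le\varepsilon\Delta$. Hence $\mu(t,x)=x1_{t\ge0}-s(t,x)$ vanishes for $|t|\ge w$, and

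$$
\sum_t\kappa(\mu(t,x))\le\vartheta(x)/(2\eta)+K\varepsilon n+K. \tag{19}
$$

Put $\tau_j=j\lceil10w\rceil$ and

$$
g(t,x)=\frac12\sum_{j\in\mathbb Z}\{s(t-\tau_j,x)-s(t-\tau_j-3w,x)\}.
$$

The ramps in this sum move at disjoint times. So $g$ and $g-s(\cdot-\tau_j,\cdot)$ are both $\eta$-Lipschitz in $t$.

*Hypothesis $j$* has a single switch from $a$ to $b$ at $\tau_j$, and subject filter

$$
H_t^j=\exp\big\{\tfrac12[g(t,\Lambda)-s(t-\tau_j,\Lambda)]\big\}f_a^{-1/2}.
$$

Its local spectrum is $\exp\{g(t,\Lambda)+\mu(t-\tau_j,\Lambda)\}$. At each frequency these matrices commute, so Definition 1(ii) holds.

The functions $x\mapsto s(t,\Delta x)/\Delta$ and $x\mapsto\nabla s(t,\Delta x)/\eta$ have derivatives of each fixed order bounded by $K_\varepsilon$ on $[-2,2]$. The same holds for $g$. We apply them to $\Lambda/\Delta$, using a smooth cutoff and the Fourier inversion formula. This gives

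$$
|s(\cdot,\Lambda)|+|g(\cdot,\Lambda)|\le K_\varepsilon\Delta,\qquad|\nabla s(\cdot,\Lambda)|+|\nabla g(\cdot,\Lambda)|\le K_\varepsilon\eta .
$$

The filter coefficients are real because $\Lambda(-\omega)=\overline{\Lambda(\omega)}$. So every hypothesis is admissible with $B'=K_\varepsilon$.

The two families consist of the hypotheses with $\tau_j\in[L/4,L/2]$ and with $\tau_j\in[-L/2,-L/4]$. Statements 1–3 are immediate. It remains to prove statement 4.

#### Localising the covariance

For filters $\alpha,\beta$, put $V(\beta)^2=\sum_t|\nabla\beta_t|^2$. We have

$$
\mathrm{Op}(\alpha)\mathrm{Op}(\beta)-\mathrm{Op}(\alpha\beta)=\sum_r\alpha_{\cdot,r}\,\mathrm{Op}(\beta_{\cdot-r}-\beta)S^r. \tag{20}
$$

This operator has norm at most $K|\alpha||\nabla\beta|$, and Hilbert–Schmidt norm at most $K|\alpha|V(\beta)$. The $(t,t-r)$ entry of $\mathrm{Op}(\beta)^*-\mathrm{Op}(\beta^*)$ is $(\beta_{t-r,-r}-\beta_{t,-r})^\top$. Therefore

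$$
\|\mathrm{Op}(\beta)^*-\mathrm{Op}(\beta^*)\|_{\rm HS}\le KV(\beta). \tag{21}
$$

Let $A=\mathrm{Op}(e^{g(\cdot,\Lambda)/2})$. Since $\eta\to0$, (20) and a Neumann series show that $A$ and $\mathrm{Op}(H^j)$ have uniformly bounded inverses. Under hypothesis $j$ we may therefore write

$$
\mathrm{Cov}(\mathbf X)=A(I+M_j)A^*,\qquad K_\varepsilon^{-1}I\le I+M_j\le K_\varepsilon I .
$$

Let $\chi(t)$ equal $1$ for $|t-\tau_j|\le2w$, equal $0$ for $|t-\tau_j|\ge3w$, and be linear in between. Call an operator $T$ *confined* if

$$
\|T\|_{\rm HS}=O(\sqrt n)\qquad\text{and}\qquad\|(1-\chi)T\|_{\rm HS}+\|T(1-\chi)\|_{\rm HS}=o(1).
$$

Write $T\equiv T'$ if $T-T'$ is confined and has Hilbert–Schmidt norm $O(1)$. Let $1_-$ and $1_+$ be the projections onto $t<\tau_j$ and $t\ge\tau_j$. We need three facts.

1. Confinement and $\equiv$ are preserved by multiplication by a bounded operator whose commutator with $\chi$ has norm $O(1/w)$. This is because $\sqrt n/w\to0$. By Schur's test, such operators include every $\mathrm{Op}(\alpha)$ with $|\alpha|=O(1)$. They also include $1_\pm$, and $A^{-1}$ since $[\chi,A^{-1}]=-A^{-1}[\chi,A]A^{-1}$. Products and adjoints of such operators are again of this kind.
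2. If $|\alpha|=O(1)$, then $[1_+,\mathrm{Op}(\alpha)]\equiv0$. At lag $r$ this commutator has $|r|$ entries, each of norm $O(|r|^{-3})$. After multiplication by $1-\chi$ on either side, only lags $|r|\ge2w$ remain.
3. If $\beta_t=0$ for $|t-\tau_j|\ge w$ and $|\beta|=O(\Delta)$, then $\mathrm{Op}(\beta)$ is confined. Its squared Hilbert–Schmidt norm is $O(w\Delta^2)=O(n)$. After multiplication by $1-\chi$, only lags $|r|\ge w$ remain.

Put $u_a=f_a^{-1/2}$ and $u_b=e^{-\Lambda/2}f_a^{-1/2}$, so that $u_af_au_a^*=u_bf_bu_b^*=I$. Put

$$
\beta_t=e^{\mu(t-\tau_j,\Lambda)/2}-I,\qquad A_j=\mathrm{Op}\big(e^{g(\cdot,\Lambda)/2}(I+\beta)\big).
$$

Then

$$
\mathrm{Op}(H^j)=1_-A_j\mathrm{Op}(u_a)+1_+A_j\mathrm{Op}(u_b),
$$

$$
\mathrm{Cov}(\mathbf Y)=\mathrm{Op}(v_a)1_-\mathrm{Op}(v_a)^*+\mathrm{Op}(v_b)1_+\mathrm{Op}(v_b)^*. \tag{22}
$$

By facts 1 and 2, the projections commute with every factor modulo $\equiv$. Hence $\mathrm{Cov}(\mathbf X)\equiv A_jA_j^*$.

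Next, $V(\beta)^2=O(w\eta^2+\Delta^2)=O(1)$. So (20), (21) and fact 3 give

$$
A_j\equiv A(I+\mathrm{Op}(\beta)),\qquad\mathrm{Op}(\beta)^*\equiv\mathrm{Op}(\beta),\qquad\mathrm{Op}(\beta)^2\equiv\mathrm{Op}(\beta^2).
$$

Consequently

$$
M_j\equiv\mathrm{Op}(\sigma),\qquad\sigma_t=2\beta_t+\beta_t^2=e^{\mu(t-\tau_j,\Lambda)}-I. \tag{23}
$$

Let $M_j'$ be the compression of $M_j$ to the interval $|t-\tau_j|\le3w$. Since $M_j$ is confined, $\|M_j-M_j'\|_{\rm HS}=o(1)$. The operator $I+M_j'$ obeys the same two-sided bounds as $I+M_j$. Under such bounds, the Kullback–Leibler divergence between centred Gaussian laws is at most a constant times the squared Hilbert–Schmidt distance between their covariances. By Pinsker's inequality, $N(0,I+M_j)$ and $\mathbb P_j=N(0,I+M_j')$ are at total variation distance $o(1)$.

The law of $\mathbf X$ is the image of $N(0,I+M_j)$ under $A$, and $A$ does not depend on $j$. It therefore suffices to show that the average of the $\mathbb P_j$ over either family approaches $\mathbb Q=N(0,I)$.

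#### The likelihood ratios

The ratios $\mathcal L_j=d\mathbb P_j/d\mathbb Q$ depend on disjoint intervals, so they are independent under $\mathbb Q$. Under $\mathbb P_j$, the variable $\log\mathcal L_j$ has mean $\frac12\mathrm{tr}\,\iota(M_j')$ and variance $\frac12\|M_j'\|^2_{\rm HS}=O(n)$.

By (20), (23) and induction, $\|(M_j')^r-\mathrm{Op}(\sigma^r)\|_{\rm HS}=O(1)$ for each fixed $r\ge1$. Take the Hilbert–Schmidt inner product with $M_j'$ and use Parseval's identity. This gives

$$
\mathrm{tr}\,(M_j')^{r+1}=\sum_t\frac1{2\pi}\int_{-\pi}^\pi\mathrm{tr}\,\sigma_t(\omega)^{r+1}\,d\omega+O(\sqrt n).
$$

The eigenvalues of $M_j'$ and of $\sigma_t(\omega)$ lie in a fixed compact subinterval of $(-1,\infty)$. On this interval, $\iota(y)/y^2$ can be uniformly approximated by polynomials. The sums of squared eigenvalues on both sides are $O(n)$. Hence, using (19) and the evenness of $\lambda^{ab}$,

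$$
\frac12\mathrm{tr}\,\iota(M_j')=\frac1{4\pi}\int_{-\pi}^\pi\sum_{p,t}\kappa\big(\mu(t,\lambda_p^{ab}(\omega))\big)\,d\omega+o(n)\le(1+K\varepsilon+o(1))\,n .
$$

Choose $\varepsilon$ with $K\varepsilon<\delta/4$, and put $\widetilde{\mathcal L}_j=\mathcal L_j1\{\mathcal L_j\le e^{(1+\delta/2)n}\}$. Chebyshev's inequality under $\mathbb P_j$ gives $\mathbb E_{\mathbb Q}\widetilde{\mathcal L}_j\to1$. Also $\mathrm{Var}_{\mathbb Q}\widetilde{\mathcal L}_j\le e^{(1+\delta/2)n}$.

Each family has at least $e^{(1+\delta)n}/50$ members. So the average of the $\widetilde{\mathcal L}_j$ over a family has variance at most $50e^{-\delta n/2}$. The average of the $\mathcal L_j$ therefore tends to $1$ in $L^1(\mathbb Q)$, which proves statement 4.

Finally, any label given to time $0$ is wrong for at least one of the two families. Likewise, any labelling of the times $|t|<L/4$ makes at least $L/5$ errors for at least one of them. Statement 4 now gives both lower bounds. $\square$

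### A.4 Proof of Proposition 1

For (i), take $H=f_c^{-1/2}$.

For the other two parts, use (22) and the Hilbert–Schmidt bound in fact 2. They show that, with a single switch from $a$ to $b$ and a time-invariant $H$,

$$
\mathrm{Cov}(\mathbf X)=1_-\mathrm{Op}(Hf_aH^*)+1_+\mathrm{Op}(Hf_bH^*)+T,\qquad\|T\|_{\rm HS}\le K|H|^2. \tag{24}
$$

For (ii), define $\Lambda$ as in Appendix A.3, and define $\Lambda'$ in the same way from $(a',b')$. The rank-one eigenprojections $\Pi_p$ of $\Lambda$ are three times continuously differentiable. Solve

$$
\dot x_p=[\dot\Pi_p,\Pi_p]\,x_p
$$

starting from a real unit eigenvector at $\omega=0$. The solution is a unit eigenvector at every $\omega$. By uniqueness of solutions, $x_p(-\omega)=\overline{x_p(\omega)}$ and $x_p(\omega+2\pi)=e^{\mathrm i\theta_p}x_p(\omega)$ for some real $\theta_p$. Multiplying by $e^{-\mathrm i\theta_p\omega/2\pi}$ makes $x_p$ periodic and keeps the symmetry.

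Construct eigenvectors $x_p'$ of $\Lambda'$ in the same way, and set

$$
H=f_a^{1/2}\Big(\sum_px_p(x_p')^*\Big)f_{a'}^{-1/2}.
$$

Then $Hf_{a'}H^*=f_a$ and $Hf_{b'}H^*=f_b$. By (24), the two covariance operators in (ii) differ by a Hilbert–Schmidt operator. Both are boundedly invertible. By the Feldman–Hájek theorem [5], the two laws are equivalent.

For (iii), compare switches at $0$ and at $r=\lceil\Delta^{-2}\rceil$. By (24), the two covariances differ by at most $K(\Delta\sqrt r+1)\le K$ in Hilbert–Schmidt norm. The Kullback–Leibler divergence is therefore at most $K$. By the Bretagnolle–Huber inequality, the total variation distance is at most $1-e^{-K}/2$. Any labelling of $\{0,\dots,r-1\}$ makes at least $r/2$ errors under one of the two hypotheses. So under one of them, the classifier makes at least $r/2$ errors with probability at least $e^{-K}/4$. $\square$
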